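# A Short Analysis of Louvain in the Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Louvain heuristic clusters a graph by moving vertices whose move increases the modularity. Cohen-Addad, Kosowski, Mallmann-Trenn and Saulpic showed that its balanced version, started from a random bisection, recovers the two communities of $\mathrm{SBM}(n,p,q)$ in $O(n)$ rounds when $(p-q)/\sqrt p\ge 200n^{-1/6+\varepsilon}$.

We give a short proof of this theorem and of its warm start counterpart. Their cold start analysis controls every cut that the algorithm could reach, whereas ours looks only at the next vertex that it examines. The argument uses only textbook inequalities, and it works under the weaker assumption $(p-q)/\sqrt p\ge n^{-1/4+\varepsilon}$.

## 1 Introduction

Local search is among the most common ways to cluster data, and worst-case analysis says little about why it works. A natural test is to run it on a random graph with planted communities. Even there the analysis is delicate: each move depends on the edges, so after a few moves the current partition and the graph are no longer independent.

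**Modularity and the Louvain algorithm.** The Louvain algorithm of Blondel et al. [3] is a local search for a partition of high modularity. Cohen-Addad, Kosowski, Mallmann-Trenn and Saulpic [5] analyzed *Balanced Louvain*, which keeps two parts of equal size and swaps one pair of vertices per round. We study the same algorithm, called LOUVAIN below, and show that its dependence on the graph can be handled with little work.

### 1.1 Our Results

The graph has two communities $V_1,V_2$ of $n$ vertices each. Edges appear independently, with probability $p$ inside a community and $q<p$ across. A bisection has *imbalance* $\Delta$ if one part contains $n/2+\Delta$ vertices of $V_1$. The first theorem concerns a start with large imbalance.

**Theorem 1.1** (Warm Start). *Let $0<\Delta_0\le n/2$ and assume $\frac{p-q}{\sqrt p}\ge 100\frac{\sqrt{n\log n}}{\Delta_0}$. With probability $1-O(1/n)$, the graph $G\sim\mathrm{SBM}(n,p,q)$ has the following property. From every bisection of imbalance at least $\Delta_0$,* LOUVAIN *stops at $\{V_1,V_2\}$ within $n$ rounds, with probability $1-O(1/n)$ over its own choices.*

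Theorem 1.1 of [5] assumes $\frac{p-q}{\sqrt p}\ge\frac{200}{\Delta_0}\sqrt{\max(\Delta_0,\,n/2-\Delta_0)\log n}$. This implies our assumption, since the maximum is at least $n/4$.

The main theorem concerns a random start.

**Theorem 1.2** (Cold Start). *Fix $0<\varepsilon<1/4$, and let $G\sim\mathrm{SBM}(n,p,q)$ with $\frac{p-q}{\sqrt p}\ge n^{-1/4+\varepsilon}$. From a uniformly random bisection,* LOUVAIN *stops at $\{V_1,V_2\}$ within $2n$ rounds with probability $1-O(n^{-\varepsilon/2})$. From any fixed bisection of imbalance at least $2n^{1/2-\varepsilon/2}$, it does so with probability $1-O(1/n)$.*

The case $\varepsilon=1/12$ already covers the whole range of Theorem 1.2 of [5]. The proof there reaches failure probability $O(1/n)$ by using $\log n$ independent starts. Here one start succeeds with high probability, and among $\lceil2/\varepsilon\rceil$ independent starts at least one succeeds with probability $1-O(1/n)$.

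### 1.2 Comparison to Previous Work

The closest work is [5], which contains the only earlier proof that we know of. For the cold start, it counts the vertices that want to move in every cut that the algorithm might reach. This requires a concentration inequality for dependent (read-2) variables and a union bound over exponentially many cuts. The growth of the imbalance is then followed through doubling phases in two regimes, using gambler's ruin estimates. Our cold start has none of these steps. It computes one conditional probability and applies Azuma's inequality, through a drift lemma that also serves for the warm start.

We keep three ideas from [5], though we use none of its lemmas:

- the division into a cold and a warm phase;
- the normal approximation for a single vertex, which refines an estimate of Condon and Karp [7];
- in the warm phase, summing over a set of vertices before taking a union bound.

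Following the imbalance as a walk with drift goes back to Jerrum and Sorkin [10]. As reported in [5], Carson and Impagliazzo [4] reached the exponent $1/4$ for hill-climbing in dense graphs, by working with fresh edges. Revealing only neighbor counts is a standard form of deferred decisions, used for instance by Ferber et al. [9] for a different swapping process. Treating a partition as a perturbation of the planted one is usual in exact recovery [1]. Our drift lemma is a one-sided version of the differential equation method [12].

Later work treats a parallel algorithm [6] and obstructions for three or more communities [2].

### 1.3 Roadmap

Section 2 defines the algorithm and states the drift lemma. Sections 3 and 4 treat the warm and the cold start. Complete proofs are in the supplementary material (SuppMat A–C), which follows the references.

## 2 Preliminaries and Notations

Throughout, $n$ is large and logarithms are natural. Let $V=V_1\cup V_2$, and let $\sigma$ equal $+1$ on $V_1$ and $-1$ on $V_2$. We write $A$ for the adjacency matrix, $W=A-\mathbb EA$ for its centered version, $d$ for the degree vector, and $m$ for the number of edges.

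A *bisection* is a vector $x\in\{\pm1\}^V$ with zero sum, and its imbalance is $\Delta(x)=\langle\sigma,x\rangle/4$. We name the parts so that the initial imbalance is nonnegative. A vertex is *misplaced* if $x_v\ne\sigma_v$, and *well placed* otherwise. Each part has $n/2-\Delta(x)$ misplaced vertices. Moving a misplaced vertex adds $1/2$ to $\Delta$, and moving a well placed one subtracts $1/2$. Since $\mathbb EA_{uv}=\frac{p+q}2+\frac{p-q}2\sigma_u\sigma_v$ for $u\neq v$,

$$(Ax)_v=2\Delta(x)(p-q)\sigma_v-px_v+(Wx)_v. \tag{1}$$

**The LOUVAIN Algorithm.** The modularity of $x$ is $\frac1{2m}\sum_{u,v:\,x_u=x_v}\big(A_{uv}-\frac{d_ud_v}{2m}\big)$. Moving $v$ to the other part changes it by $-x_vh_v(x)/m$, where

$$h_v(x)=(Ax)_v-L_v(x),\qquad L_v(x)=\frac{d_v}{2m}\big(\langle d,x\rangle-d_vx_v\big).$$

Call $v$ *positive* if $x_vh_v(x)<0$. In each *round*, LOUVAIN picks a positive vertex in each part, uniformly and independently, and swaps the two. It stops when some part has no positive vertex.

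Call $v$ *confused* if $\sigma_vh_v(x)\le0$. Both phases rest on the following observation:

$$\text{a vertex that is not confused is positive if and only if it is misplaced.} \tag{2}$$

**Typical graphs.** Put $\rho=\sqrt{np\log n}$. The assumption of Theorem 1.1 reads $\Delta_0(p-q)\ge100\rho$, and that of Theorem 1.2 gives $\sqrt p\ge n^{-1/4}$. In both cases $\rho\le np/200$, and therefore

$$200\log n\le\rho\le np/200. \tag{3}$$

Let $\mathcal E$ be the event that $|(W\mathbf 1)_v|\le4\rho$ and $|(W\sigma)_v|\le4\rho$ for all $v$.

**Lemma 2.1** (proved in SuppMat A). *We have $\mathbb P[\mathcal E]=1-O(1/n)$. On $\mathcal E$, for all zero-sum vectors $z$, bisections $x$ and vertices $v$,*

$$|\langle d,z\rangle|\le4\rho\|z\|_1\qquad\text{and}\qquad|L_v(x)|\le|\langle d,x\rangle|/n+2.$$

**Drift.** The next lemma turns expected progress into actual progress. The event $\mathcal B$ in it is arbitrary, and we never condition on it.

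**Lemma 2.2** (proved in SuppMat A). *Let $(Y_t)$ be adapted to a filtration $(\mathcal F_t)$, with $Y_0\ge2a>0$ and $|Y_{t+1}-Y_t|\le1$. Let $f$ be nonnegative and nondecreasing on $[a,\infty)$, and suppose that the sequence $y_0=a$, $y_{t+1}=y_t+f(y_t)$ has $y_T\ge b$. Suppose that on an event $\mathcal B$,*

$$\mathbb E[Y_{t+1}-Y_t\mid\mathcal F_t]\ge f(Y_t)\quad\text{whenever }t<T\text{ and }a\le Y_t<b.$$

*Then $\mathbb P[\mathcal B\text{ and }\max_{t\le T}Y_t<b]\le Te^{-a^2/(8T)}$.*

## 3 Warm Start

When $\Delta(p-q)$ is a large multiple of $\rho$, the first term of (1) outweighs both $L_v(x)$ and $(W\sigma)_v$. A vertex can then be confused only because of its edges to misplaced vertices, and these can confuse only a much smaller set.

**Lemma 3.1** (proved in SuppMat B). *With probability $1-O(1/n)$, every bisection $x$ with $\Delta(x)(p-q)\ge50\rho$ has at most $k/10$ confused vertices, where $k=n/2-\Delta(x)$.*

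By (2), each vertex that LOUVAIN picks is then misplaced with probability at least $9/10$. Lemma 2.2 with a constant $f$ gives Theorem 1.1 (see SuppMat B).

## 4 Cold Start

The idea is that LOUVAIN can find its positive vertices by testing random ones, and that it reaches the warm regime after only $n^{3/4}$ tests. A test needs only a few neighbor counts, which reveal almost nothing about the edges of an untested vertex. The next vertex tested therefore behaves nearly as it would in a fresh graph.

Assume the hypothesis of Theorem 1.2, and set

$$a=n^{1/2-\varepsilon/2},\qquad b=n^{3/4-\varepsilon}\log n,\qquad T=\lceil n^{3/4}\rceil,\qquad\mu=a(p-q).$$

Then $\mu\ge n^{1/4+\varepsilon/2}\sqrt p\ge n^{\varepsilon/2}$, while $T\rho/n=O(n^{1/4}\sqrt{p\log n})$ and $b(p-q)\ge\rho\sqrt{\log n}$. Hence

$$1+T\rho/n=o(\mu),\qquad\rho=o\big(b(p-q)\big),\qquad T=o(na/b),\qquad b\log n=o(T). \tag{4}$$

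Fix a starting bisection $x^0$ with $2a\le\Delta(x^0)<b$.

**Probes.** Let $v_1,v_2,\dots$ be independent uniform vertices, independent of $G$, which we call *probes*. To perform a round, read probes until one is a positive vertex of part $+1$, and *accept* it. Then do the same for part $-1$, and only then swap the two accepted vertices. This is an exact implementation of LOUVAIN. If a part has no positive vertex, the search never ends and the bisection never changes again.

Let $x^t$ be the bisection after $t$ probes. Let $Y_t$ start at $\Delta(x^0)$, increase by $1/2$ when a misplaced vertex is accepted, and decrease by $1/2$ when a well placed one is accepted. Then $|Y_t-\Delta(x^t)|\le1/2$, and $x^t-x^0$ is supported on $S_t=\{v_1,\dots,v_t\}$.

**What is revealed.** A *cell* is one of the four intersections of a community with a part of $x^0$. Let $\mathcal F_t$ be generated by

- the probes $v_1,\dots,v_t$;
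- the graph induced on $S_t$;
- the number of neighbors of each $w\in S_t$ in each cell.

These $\sigma$-fields increase with $t$.

**Guesses.** The term $L_v$ also involves two global integers, $m$ and $\langle d,x^0\rangle$. We avoid revealing them by trying all their values. A *guess* is a pair of integers $(\tilde m,D)$ with $1\le\tilde m\le2n^2$ and $|D|\le4n^2$. The *guessed run* is the process above with $L_v(x)$ replaced by

$$\frac{d_v}{2\tilde m}\big(D+\langle d,x-x^0\rangle-d_vx_v\big),\quad\text{clipped to }[-\mu/2,\mu/2].$$

The first $t$ steps of a guessed run are determined by $\mathcal F_t$, by induction on $t$. Indeed, testing $w=v_{t+1}$ requires only $(Ax^0)_w$, $(A(x^t-x^0))_w$ and the degrees of the vertices of $S_{t+1}$, and $\mathcal F_{t+1}$ determines all of these.

Finally, let $\mathcal E'$ be the event that $|\langle d,x^0\rangle|\le T\rho$ and

$$|(W\mathbf 1_{C\setminus S_t})_w|\le4\rho\quad\text{for all }t\le T,\ w\in S_t\text{ and cells }C.$$

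In Lemmas 4.2 and 4.3 we fix an arbitrary guess, and $x^t$, $Y_t$, "positive" and "confused" refer to its run.

### 4.1 The Probability of a Correct Decision

The first lemma is the key step. It says that an unprobed vertex is almost fresh.

**Lemma 4.1** (proved in SuppMat C). *Let $t\le T$ and $v\notin S_t$. Given $\mathcal F_t$, the variables $(A_{uv})_{u\ne v}$ are independent. On $\mathcal E'$, we have $\sum_u\big|\mathbb E[W_{uv}\mid\mathcal F_t]\big|\le12T\rho/n$.*

By (4), this error is negligible next to the first term of (1). A normal approximation then gives a bias towards the correct decision.

**Lemma 4.2** (proved in SuppMat C). *On $\mathcal E'$, if $t<T$, $a\le Y_t<b$ and $v\notin S_t$, then*

$$\mathbb P[v\text{ is not confused in }x^t\mid\mathcal F_t]\ge\frac12+\frac{Y_t}{10b}.$$

### 4.2 From Imbalance $2a$ to $b/2$

Averaging over the next probe shows that $Y_t$ grows geometrically in expectation.

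**Lemma 4.3** (proved in SuppMat C). *On $\mathcal E'$, if $t<T$ and $a\le Y_t<b$, then $\mathbb E[Y_{t+1}-Y_t\mid\mathcal F_t]\ge Y_t/(50b)$.*

Lemma 2.2 now applies to every guessed run, and with high probability one of these runs is LOUVAIN itself.

**Lemma 4.4** (proved in SuppMat C). *With probability $1-O(1/n)$,* LOUVAIN *started from $x^0$ reaches imbalance at least $b/2$ within $T$ rounds.*

### 4.3 From Imbalance $b/2$ to Convergence

By (4), imbalance $b/2$ is enough for Theorem 1.1. A random bisection has imbalance at least $2a$ with high probability, so Theorem 1.2 follows (see SuppMat C).

# Supplementary Material

## A Classical Inequalities and Proofs of Section 2

Besides Chebyshev's inequality, we use three standard facts. In the first two, $X=\sum_iX_i$ is a sum of independent centered variables, and $\tau^2=\operatorname{Var}X$.

- **Bernstein** [11]. If all $|X_i|\le2$, then $\mathbb P[|X|\ge r]\le2\exp\big(-\frac{r^2}{2\tau^2+2r}\big)$ for $r>0$.
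- **Berry–Esseen** [8, Section XVI.5]. If all $|X_i|\le1$ and $\tau>0$, then $|\mathbb P[X\le r\tau]-\Phi(r)|\le6/\tau$ for all $r$, where $\Phi$ is the standard normal distribution function.
- **Azuma** [11]. If $(N_t)$ is a martingale with $N_0=0$ and $|N_{t+1}-N_t|\le2$, then $\mathbb P[N_t\le-r]\le e^{-r^2/(8t)}$ for $r>0$ and $t\ge1$.

For a fixed vertex $v$ and a fixed $z\in[-1,1]^V$, Bernstein's inequality and (3) give

$$\mathbb P\big[|(Wz)_v|>4\rho\big]\le2\exp\Big(-\frac{16\rho^2}{4np+8\rho}\Big)\le2n^{-3}. \tag{5}$$

*Proof of Lemma 2.1.* The probability bound follows from (5). On $\mathcal E$, all degrees are within $4\rho$ of their common mean $\bar d=(n-1)p+nq$. For zero-sum $z$, this gives $|\langle d,z\rangle|=|\langle d-\bar d\mathbf 1,z\rangle|\le4\rho\|z\|_1$.

By (3), $\bar d\ge12\rho$, so no degree exceeds twice the average degree. That is, $d_v/(2m)\le1/n$. Together with $d_v\le2n$, this gives the bound on $L_v$. $\square$

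*Proof of Lemma 2.2.* Write

$$Y_t=Y_0+\sum_{s<t}\mathbb E[Y_{s+1}-Y_s\mid\mathcal F_s]+N_t.$$

Then $(N_t)$ is a martingale with increments bounded by $2$. By Azuma's inequality, $N_t>-a$ for all $t\le T$, except with probability $Te^{-a^2/(8T)}$.

Suppose that this holds, that $\mathcal B$ holds, and that $\max_{t\le T}Y_t<b$. If $Y_s\ge y_s$ for all $s<t$, then $Y_t\ge a+\sum_{s<t}f(y_s)=y_t$. By induction $Y_T\ge y_T\ge b$, a contradiction. $\square$

## B Proofs of Section 3

*Proof of Lemma 3.1.* For $U,M\subseteq V$, let $Z(U,M)=\sum_{v\in U}\sum_{u\in M}\sigma_u\sigma_vW_{uv}$. Fix an integer $1\le k\le n/2$ and sets with $|M|=2k$ and $|U|=j=\lceil k/10\rceil$. Each pair of vertices occurs at most twice in the sum, so its variance is at most $2j|M|p\le2jnp$. By Bernstein's inequality and (3),

$$\mathbb P[Z(U,M)\ge40\rho j]\le2\exp\Big(-\frac{1600\rho^2j}{4np+80\rho}\Big)\le2n^{-320j}\le2n^{-32k}.$$

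There are at most $(2n)^{3k}$ such pairs $(U,M)$ for each $k$. So with probability $1-O(1/n)$, the event $\mathcal E$ holds and $Z(U,M)<40\rho|U|$ for all these pairs and all $k$. Assume that this is the case.

Let $x$ be as in the lemma, and let $M$ be its set of $2k$ misplaced vertices. Thus $x$ is obtained from $\sigma$ by changing the signs on $M$. Lemma 2.1 gives $|L_v(x)|\le8\rho+2$, so by (1),

$$\sigma_vh_v(x)\ \ge\ 100\rho-1-4\rho-2Z(\{v\},M)-(8\rho+2)\ \ge\ 80\rho-2Z(\{v\},M).$$

Every confused vertex $v$ therefore has $Z(\{v\},M)\ge40\rho$. If $k=0$, there is no such vertex. If $k\ge1$, a set $U$ of $\lceil k/10\rceil$ confused vertices would have $Z(U,M)\ge40\rho|U|$, which we have excluded. $\square$

*Proof of Theorem 1.1.* Fix a graph satisfying Lemma 3.1. Let $Y_t$ be the imbalance after $t$ rounds, kept constant once the algorithm stops.

Suppose that $\Delta_0/2\le Y_t<n/2$, and put $k=n/2-Y_t\ge1$. By Lemma 3.1 and (2), each part has at least $9k/10$ misplaced positive vertices and at most $k/10$ well placed positive vertices. So the algorithm does not stop, and each vertex that it picks is misplaced with probability at least $9/10$. The expected gain in the round is at least $4/5$.

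Apply Lemma 2.2 with $a=\Delta_0/2$, $b=n/2$, $f\equiv4/5$ and $T=n$. Since $p-q\le\sqrt p$, we have $a\ge50\sqrt{n\log n}$. So with probability $1-O(1/n)$, the bisection equals $\sigma$ within $n$ rounds. There no vertex is misplaced or confused, so none is positive and the algorithm stops. $\square$

## C Proofs of Section 4

*Proof of Lemma 4.1.* Condition on $v_1,\dots,v_t$, which are independent of $G$. Partition the pairs of vertices into blocks, as follows. For each $w\in S_t$ and each cell $C$, the pairs joining $w$ to $C\setminus S_t$ form one block. Every other pair is a block by itself.

The remaining information in $\mathcal F_t$ is exactly the number of edges in each block that touches $S_t$. The blocks are independent, and they stay independent when we condition on a separate statistic of each. The pairs containing $v$ lie in different blocks, which proves the first claim.

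If $u\notin S_t$, nothing has been revealed about $A_{uv}$, so $\mathbb E[W_{uv}\mid\mathcal F_t]=0$. Now let $u\in S_t$, and let $C$ be the cell of $v$. The variables in the block of $\{u,v\}$ are i.i.d., because $C$ lies inside one community. By symmetry, given their sum, each has conditional mean equal to their average:

$$\mathbb E[W_{uv}\mid\mathcal F_t]=\frac{(W\mathbf 1_{C\setminus S_t})_u}{|C\setminus S_t|}.$$

Here $|C\setminus S_t|\ge n/2-b-T\ge n/3$. So on $\mathcal E'$, each of these at most $T$ terms has absolute value at most $12\rho/n$. $\square$

*Proof of Lemma 4.2.* All probabilities and moments in this proof are conditional on $\mathcal F_t$, which fixes $x^t$ and $Y_t$. Let $X=\sigma_v(Ax^t)_v-\mu/2$. Because of the clipping, $v$ is not confused if $X>0$.

Put $\nu=Y_t(p-q)\ge\mu$. By (1), Lemma 4.1 and (4),

$$\mathbb EX\ge(2Y_t-1)(p-q)-1-12T\rho/n-\mu/2\ge\nu.$$

Also by Lemma 4.1, $X-\mathbb EX$ is a sum of independent centered variables bounded by $1$. Its variance $\tau^2$ is at most the conditional expected degree of $v$, so $\tau^2\le2np+12T\rho/n\le\rho^2$. By (4), $\tau\le b(p-q)$.

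If $\tau\le\nu/2$, Chebyshev's inequality gives $\mathbb P[X>0]\ge3/4$, which is enough. Otherwise $\nu/\tau<2$. By concavity, $\Phi(r)\ge1/2+r/5$ on $[0,2]$. Since $\nu\ge\mu\ge60$, the Berry–Esseen inequality gives

$$\mathbb P[X>0]\ \ge\ \Phi\Big(\frac\nu\tau\Big)-\frac6\tau\ \ge\ \frac12+\frac\nu{10\tau}\ \ge\ \frac12+\frac{Y_t}{10b}.\qquad\square$$

*Proof of Lemma 4.3.* Write $\Delta=\Delta(x^t)$ and $\delta=Y_t/(10b)$. For $v$ in the part being searched, let $\pi_v=\mathbb P[v\text{ is positive}\mid\mathcal F_t]$. If $v\notin S_t$, then Lemma 4.2 and (2) give $\pi_v\ge1/2+\delta$ when $v$ is misplaced, and $\pi_v\le1/2-\delta$ when it is well placed. For the at most $T$ vertices of $S_t$, these bounds fail by at most $1$ each.

The next probe is uniform on the $2n$ vertices, and is independent of $G$ and of the earlier probes. Hence

$$\mathbb E[Y_{t+1}-Y_t\mid\mathcal F_t]\ \ge\ \frac{(\frac n2-\Delta)(\frac12+\delta)-(\frac n2+\Delta)(\frac12-\delta)-T}{4n}\ =\ \frac{n\delta-\Delta-T}{4n}.$$

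Now $\Delta\le2Y_t=20b\delta=o(n\delta)$. Also $T=o(n\delta)$, by (4) and $Y_t\ge a$. So the right side is at least $\delta/5$. $\square$

*Proof of Lemma 4.4.* We first bound the probability of $\mathcal E'$. Given the probes, (5) applies to each of the at most $4T^2$ sums $(W\mathbf 1_{C\setminus S_t})_w$. The sum $\langle d,x^0\rangle=\sum_{\{u,v\}}(x^0_u+x^0_v)W_{uv}$ has variance at most $4n^2p$. By Bernstein's inequality, it exceeds $T\rho$ in absolute value with probability at most $2e^{-\sqrt n}$. Thus $\mathbb P[\mathcal E']=1-O(1/n)$.

For each guess, Lemma 4.3 lets us apply Lemma 2.2 with $\mathcal B=\mathcal E'$ and $f(y)=y/(50b)$. Indeed, $y_T=a(1+\frac1{50b})^T\ge b$ by (4). There are $O(n^4)$ guesses, and $a^2/T=\Omega(n^{1/4-\varepsilon})$. So with probability $1-O(1/n)$, the event $\mathcal E\cap\mathcal E'$ holds and every guessed run has $Y_t\ge b$ for some $t\le T$.

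On this event, consider the correct guess $(m,\langle d,x^0\rangle)$. Its run can differ from LOUVAIN only through the clipping. For $t\le T$ we have $\|x^t-x^0\|_1\le2T$, so Lemma 2.1 and (4) give

$$|\langle d,x^t\rangle|\le9T\rho\qquad\text{and}\qquad|L_v(x^t)|\le9T\rho/n+2\le\mu/2.$$

The clipping therefore has no effect, and this run coincides with LOUVAIN for $T$ probes. In particular, LOUVAIN reaches imbalance at least $b-1/2\ge b/2$ within $T$ rounds. $\square$

*Proof of Theorem 1.2.* Fix a start of imbalance at least $2a$. With probability $1-O(1/n)$, the imbalance is at least $b/2$ within $T$ rounds. This is Lemma 4.4 if the initial imbalance is below $b$, and is trivial otherwise.

Given $G$, the successive bisections form a Markov chain. By (4), Theorem 1.1 applies with $\Delta_0=b/2$, and it covers all bisections of imbalance at least $b/2$ simultaneously. We may therefore apply it from the first round at which the imbalance is at least $b/2$. So with probability $1-O(1/n)$, LOUVAIN stops at $\{V_1,V_2\}$ within $T+n\le2n$ rounds.

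Finally, in a uniformly random bisection, part $+1$ contains exactly $i$ vertices of $V_1$ with probability $\binom ni^2/\binom{2n}n$. By Stirling's formula, this is $O(n^{-1/2})$ uniformly in $i$. The imbalance $|i-n/2|$ is thus below $2a$ with probability $O(a/\sqrt n)=O(n^{-\varepsilon/2})$. $\square$
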